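# The exact cost of positive semi-definiteness in the multiple testing approach to large Gaussian correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thresholded sample correlation matrix can be indefinite, and is often repaired by shrinkage towards the identity. This paper asks how much of the dependence must be lost by any estimator that is a valid correlation matrix and whose non-zero entries are valid rejections. We consider $T$ independent Gaussian observations on $N$ variables. Each variable is correlated with at most $m=N^{\alpha+o(1)}$ others, where $m\to\infty$, $\alpha<1$ and $m\ln N\ll T\le m^2N^2$. The eigenvalues lie between $\lambda$, bounded away from one, and a constant above one. Loss is the squared Frobenius error relative to that of the identity matrix, and matrices very close to the identity are excluded. If each test has size $p/f(N)$, with $f(N)=N^{\delta+o(1)}\ge N-1$, the minimax risk is, up to an error $o(\min\{1,m^2\ln N/T\})$,
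$$\Big(\frac{h}{1+h}\Big)^2,\qquad h=\Big[(\sqrt\delta-\sqrt\alpha)\,m\sqrt{2\ln N/T}-\lambda\Big]_+ .$$
It is attained by the nearest correlation matrix that keeps the zeros of the multiple testing estimator. Estimators that never enlarge a sample correlation can do no better than the same formula with $\sqrt\delta$ in place of $\sqrt\delta-\sqrt\alpha$. We also obtain the exact risks under family-wise error and false discovery rate control and, for fixed $\lambda>0$, the critical sample size for Frobenius consistency.

**JEL classifications:** C12, C13, C55.

**Keywords:** Sparse correlation matrices, multiple testing, positive definiteness, shrinkage, minimax risk.

## 1 Introduction

An estimate of a large correlation matrix often serves two purposes. Its non-zero entries are read as evidence of links between units, which requires control of false rejections. It is also used to compute variances of linear combinations, which requires positive semi-definiteness.

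Bailey, Pesaran and Smith (2019, BPS) address the first requirement with their multiple testing (MT) estimator, which retains a sample correlation only if it is significant at level $p/f(N)$. The 2015 version of their paper and its supplement address the second by shrinking the MT estimator towards the identity matrix (S-MT). Their simulations show that such repairs can be costly. In their Gaussian design C with $N=200$, shrinkage raises the Frobenius loss from 23.05 to 26.81, and restricting a cross-validated universal threshold to values that give a positive definite matrix raises it from 18.71 to 38.44 (Table D2). This prompts the question studied here: how much of this cost is unavoidable, and how much is due to the method of repair?

Thresholding is analysed by Bickel and Levina (2008) and Cai and Liu (2011), and minimax rates are given by Cai and Zhou (2012). Guillot and Rajaratnam (2012) and Damase and Pascoe (2026) establish algebraic obstacles to preserving positive definiteness under entrywise operations. Several remedies have been proposed. Rothman (2012), Xue, Ma and Zou (2012) and Liu, Wang and Zhao (2014) build definiteness into a penalised criterion. Xue, Ma and Zou attain the optimal Frobenius rate in this way, but their theorem does not limit false rejections. Fan, Liao and Mincheva (2013) raise the threshold. Closest to this paper, Choi, Lim, Roy and Park (2019) pose the problem of finding the nearest positive definite matrix with a given support, and solve it within the family of linear shrinkages. They show that the spectral norm rate is preserved, and that the Frobenius rate is preserved under an additional condition on the errors of the estimated eigenvalues. None of these contributions bounds from below the risk of all estimators that meet both requirements.

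For independent Gaussian observations and sparse correlation matrices with bounded eigenvalues, we find the minimax relative risk of such estimators, including its constant. It is the square of a shrinkage weight of the form used by BPS. When the number of non-zero correlations per row grows like a power of $N$, this weight can be smaller than the one that S-MT needs. The reason is that a few weak correlations pass the tests by chance. Suitably enlarged, they can stand in for the many that do not, and restore definiteness at a negligible cost in the Frobenius norm. A convex projection exploits this without any knowledge of the degree of sparsity.

Section 2 sets out the model and the estimators, Section 3 gives the results, and Section 4 concludes. Technical lemmas are stated and proved in Appendix A, and the theorems are proved in Appendix B.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ the Frobenius norm. We write $a_+=\max(a,0)$, and $A\preceq B$ if $B-A$ is positive semi-definite. A correlation matrix is a positive semi-definite matrix with unit diagonal. Limits are taken as $N\to\infty$. The letter $K$ denotes a finite constant that may change between occurrences and does not depend on $N$ or on the true matrix.

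## 2 Positive semi-definite multiple testing estimators

### 2.1 Assumptions

**Assumption 1** The vectors $x_1,\dots,x_T$ are independent $N(0,D^{1/2}RD^{1/2})$, where $D$ is a positive diagonal matrix. The matrix $R=(\rho_{ij})$ belongs to the class $\mathcal R$ of $N\times N$ correlation matrices with at most $m$ non-zero off-diagonal entries in each row and all eigenvalues in $[\lambda,\Lambda]$. Here $\Lambda>1$ is fixed, and $\lambda$ may vary with $N$ subject to $0\le\lambda\le\bar\lambda$ for a fixed $\bar\lambda<1$.

**Assumption 2** $m\to\infty$, $\ \ln m/\ln N\to\alpha\in[0,1)$, $\ m\ln N/T\to0$, and $T\le m^2N^2$.

**Assumption 3** $p\in(0,1)$ is fixed, $f(N)\ge N-1$, and $\ln f(N)/\ln N\to\delta\in[1,\infty)$.

The choices $f(N)=N-1$ and $f(N)=N(N-1)/2$ of BPS give $\delta=1$ and $\delta=2$. Unknown means are accommodated by centring the data and replacing $T$ with $T-1$.

### 2.2 The estimators

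Let $\hat\rho_{ij}=\sum_tx_{it}x_{jt}/(\sum_tx_{it}^2\sum_tx_{jt}^2)^{1/2}$. The MT estimator $\tilde R$ has unit diagonal and off-diagonal entries
$$\tilde\rho_{ij}=\hat\rho_{ij}\,I\big(\sqrt T|\hat\rho_{ij}|>c_p(N)\big),\qquad c_p(N)=\Phi^{-1}\Big(1-\frac p{2f(N)}\Big).$$
Put $\varphi(h)=h_+/(1+h_+)$. For a symmetric matrix $M$ with unit diagonal, the least shrinkage that yields a correlation matrix is
$$\mathcal S(M)=\xi_0I_N+(1-\xi_0)M,\qquad \xi_0=\varphi\big(-\lambda_{\min}(M)\big).$$
We compare two repairs of $\tilde R$. The first is S-MT with the smallest admissible weight, $\tilde R_S=\mathcal S(\tilde R)$. The second is the projected MT (P-MT) estimator
$$\tilde R_P=\arg\min\big\{\|Q-\tilde R\|_F:\ Q\text{ is a correlation matrix and }q_{ij}=0\text{ whenever }\tilde\rho_{ij}=0\big\}.\tag{1}$$
This is the nearest correlation matrix problem of Higham (2002) with prescribed zeros. The feasible set is compact and convex and contains $I_N$, so the solution exists and is unique.

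### 2.3 Error control and loss

Let $\check R=(\check\rho_{ij})$ be any estimator, possibly randomised. A pair $i<j$ is *selected* if $\check\rho_{ij}\ne0$. Let $V$ be the number of selected pairs with $\rho_{ij}=0$. We consider three forms of error control, each required for all $R\in\mathcal R$.

- *Size $p/f(N)$:* $\Pr(\check\rho_{ij}\neq0)\le p/f(N)$ whenever $\rho_{ij}=0$.
- *Family-wise error rate (FWER):* $\Pr(V\ge1)\le p$.
- *False discovery rate (FDR):* $E[V/\max(1,\text{number of selected pairs})]\le p$.

By Lemma 1, the estimators $\tilde R$, $\tilde R_S$ and $\tilde R_P$ have size $p/f(N)$ for all large $N$.

We measure the share of the dependence that is lost by
$$\ell(\check R,R)=\frac{\|\check R-R\|_F^2}{\|I_N-R\|_F^2}.$$
To keep the denominator away from zero, let $s^2(R)=N^{-1}\|R-I_N\|_F^2$ and define the maximum risk as
$$\mathcal M(\check R)=\sup\{E\,\ell(\check R,R):R\in\mathcal R,\ s(R)\ge s_N\}.$$
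Here $s_N$ is any positive sequence such that
$$s_N\to0,\qquad \frac{\ln s_N}{\ln N}\to0,\qquad \frac{m^{-1}+m\ln N/T}{s_N^2}\to0.\tag{2}$$
One example is $s_N^2=(m^{-1}+m\ln N/T)^{1/2}+1/\ln N$.

## 3 Theoretical properties

The results are expressed through
$$\gamma=m\sqrt{\frac{2\ln N}T},\qquad\bar\gamma=\min(1,\gamma),\qquad \xi(x)=\frac{(x\gamma-\lambda)_+}{1+(x\gamma-\lambda)_+}.$$

### 3.1 The minimax risk

**Theorem 1** *Suppose that Assumptions 1–3 hold. Over all estimators that are correlation matrices and have size $p/f(N)$,*
$$\inf\mathcal M(\check R)=\xi^2\big(\sqrt\delta-\sqrt\alpha\big)+o(\bar\gamma^2).$$
*The P-MT estimator attains this value. Moreover, uniformly over all $R\in\mathcal R$,*
$$\big(N^{-1}E\|\tilde R_P-R\|_F^2\big)^{1/2}\le\big[\xi(\sqrt\delta-\sqrt\alpha)+o(\bar\gamma)\big]s(R)+o(s_N\bar\gamma).\tag{3}$$

P-MT does not use $m$, $\alpha$, $\lambda$ or $\Lambda$. If $\lambda=0$ and $\gamma\to0$, the minimax risk is asymptotic to $2(\sqrt\delta-\sqrt\alpha)^2m^2\ln N/T$. If $\gamma\to\infty$ it tends to one, which is the risk of ignoring the data and reporting $I_N$.

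**Remark 1** The cost arises only when the two requirements are imposed together. By Lemma 3 and (2), $\mathcal M(\tilde R)=o(\bar\gamma^2)$. The same holds for the unrestricted nearest correlation matrix to $\tilde R$, because projection on a convex set containing $R$ cannot increase the distance to $R$.

### 3.2 Shrinkage estimators

Call an estimator *shrinking* if $|\check\rho_{ij}|\le|\hat\rho_{ij}|$ for all $i\ne j$. This covers S-MT with any data-dependent weight in $[0,1]$, and hard or soft thresholding at any data-dependent level.

**Theorem 2** *Suppose that Assumptions 1–3 hold. Over all shrinking estimators that are correlation matrices and have size $p/f(N)$,*
$$\inf\mathcal M(\check R)\ge\xi^2\big(\sqrt\delta\big)-o(\bar\gamma^2).$$
*If $\alpha+\delta>1$, then $\mathcal M(\tilde R_S)=\xi^2(\sqrt\delta)+o(\bar\gamma^2)$.*

Thus, with $f(N)=N(N-1)/2$, minimal linear shrinkage is asymptotically the best shrinking repair. When $\alpha=0$ it is also the best repair of any kind. When $\alpha>0$, any first-order improvement on it requires some sample correlations to be enlarged.

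### 3.3 Family-wise error and false discovery rate

**Theorem 3** *Suppose that Assumptions 1 and 2 hold and fix $p\in(0,1)$. Over all estimators that are correlation matrices and control the stated error rate at level $p$,*
$$\inf\mathcal M(\check R)=\begin{cases}(1-p)\,\xi^2(\sqrt2-\sqrt\alpha)+o(\bar\gamma^2)&\text{for FWER},\\[2pt](1-p)\,\xi^2(1-\sqrt\alpha)+o(\bar\gamma^2)&\text{for FDR}.\end{cases}$$

The two criteria correspond to the two scaling factors of BPS. The factor $1-p$ is attained by abandoning error control with probability close to $p$. The proof also gives non-randomised estimators that attain the same expressions without this factor.

### 3.4 The critical sample size

The next result concerns the ordinary Frobenius loss and does not involve $s_N$.

**Corollary 1** *Suppose that Assumptions 1–3 hold with $\lambda\in(0,1)$ fixed. Impose one of the constraints below, and let $T^*=2x_*^2m^2\ln N/\lambda^2$.*

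| Constraint | $x_*$ |
|---|---|
| Size $p/f(N)$ | $\sqrt\delta-\sqrt\alpha$ |
| Size $p/f(N)$ and shrinking, with $\alpha+\delta>1$ | $\sqrt\delta$ |
| FWER at most $p$ | $\sqrt2-\sqrt\alpha$ |
| FDR at most $p$ | $1-\sqrt\alpha$ |

*There is an estimator that is a correlation matrix, meets the constraint and satisfies*
$$\sup_{R\in\mathcal R}N^{-1}E\|\check R-R\|_F^2\to0$$
*if and only if $\liminf T/T^*\ge1$.*

Without definiteness, or without error control, $T\gg m\ln N$ is enough. As an illustration of the constants, if $m$ is of order $N^{1/4}$ and $f(N)=N-1$, then S-MT asymptotically needs four times as many observations as P-MT.

**Remark 2** The constant has a simple interpretation. A correlation of magnitude $x\sqrt{2\ln N/T}$, with $x<\sqrt\delta$, passes the test with probability $N^{-(\sqrt\delta-x)^2+o(1)}$. A row containing $m$ such correlations therefore has many of them selected if $x>\sqrt\delta-\sqrt\alpha$, and typically none if $x<\sqrt\delta-\sqrt\alpha$. For $\delta=1$, the same calculation gives the sparse part of the detection boundary of Ingster (1997) and Donoho and Jin (2004).

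Above this level, our proof weights selected correlations by inverse selection probabilities, as in Horvitz and Thompson (1952) and in the matrix sparsification of Achlioptas and McSherry (2007). Here the sampling is carried out by the estimation errors, which are dependent. Below this level, we construct matrices whose definiteness rests on weak correlations that no valid procedure can locate.

## 4 Concluding remarks

Under Gaussian sampling, requiring a sparse estimate to be both a correlation matrix and a set of valid rejections has an explicit worst-case cost. Projecting the MT estimator while keeping its zeros incurs exactly this cost. Linear shrinkage can incur more when the number of links per unit grows polynomially.

The results are first-order limits, and we make no claim about small samples. The exact constants concern the relative loss. For the absolute loss we have located the consistency threshold, but have not found the limiting risk below it. Non-Gaussian data, for which uncorrelated pairs may be dependent, are not covered.

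## Appendix A Technical Lemmas

### A.1 Statement of technical lemmas

Assumptions 1–3 are maintained, and all statements are for sufficiently large $N$. Write
$$L=\ln N,\qquad\tau=\sqrt{2L/T},\qquad z_{ij}=\sqrt T(\hat\rho_{ij}-\rho_{ij}).$$
Then $\gamma=m\tau$ and $c_p(N)/\sqrt T=(\sqrt\delta+o(1))\tau$. By (2), $\sqrt m\,\tau=o(s_N\bar\gamma)$. Since $T\le m^2N^2$, we also have $m\tau^2\ge N^{-3}$ and $N\bar\gamma\to\infty$.

Let $y_i\in\mathbb R^T$ contain the observations on variable $i$ divided by its population standard deviation, and let $u_i=y_i/\|y_i\|$, so that $\hat\rho_{ij}=u_i'u_j$. Note that $\sum_j\rho_{ij}^2=(R^2)_{ii}\le\Lambda$. Lemmas 2–4 hold uniformly over $\mathcal R$.

**Lemma 1** *If $\rho_{ij}=0$, $T\ge6$ and $c\ge4$, then $\Pr(\sqrt T|\hat\rho_{ij}|>c)\le2\Phi(-c)$.*

**Lemma 2** *Fix $t,\epsilon>0$, and let $J_i\subset\{1,\dots,N\}\setminus\{i\}$ be non-random sets. With probability $1-O(N^{-9})$, for all $i$ and $j$,*
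$$\|y_i\|^2\ge T/2,\qquad|z_{ij}|\le K\sqrt L,\tag{A.1}$$
$$\#\{k\in J_i:|z_{ik}|>t\sqrt{2L}\}\le K+|J_i|N^{-t^2+\epsilon}.\tag{A.2}$$
*The constant in (A.1) is absolute. If $t<1$ and $|\rho_{ij}|\le K_1\tau$ for a fixed $K_1$, then for either sign*
$$\Pr(\pm z_{ij}\ge t\sqrt{2L}+1)\ge N^{-t^2-\epsilon}.\tag{A.3}$$

**Lemma 3** *We have $E\|\tilde R-R\|_F^2\le KNm\tau^2$. Let $R^\circ=(\rho_{ij}I(\tilde\rho_{ij}\ne0))$ and fix $\eta>0$. With probability $1-O(N^{-9})$,*
$$\|R^\circ-R\|\le(\sqrt\delta+\eta)\gamma,\qquad\|R^\circ-R\|_F^2\le KNm\tau^2.$$
*If $\alpha+\delta>1$, then $\|\tilde R-R\|\le(\sqrt\delta+\eta)\gamma$ with probability $1-O(N^{-9})$.*

**Lemma 4** *Suppose that $\alpha>0$ and $\gamma$ is bounded, and fix $\eta\in(0,\sqrt\alpha)$. There are a constant $\epsilon>0$, a non-random matrix $B$ and a random matrix $X$, both symmetric with zero diagonal, such that*
$$\|B\|\le(\sqrt\delta-\sqrt\alpha+\eta)\gamma,\qquad\|B\|_F^2\le KNm\tau^2,\qquad E\|X\|^2\le\gamma^2N^{-\epsilon},$$
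*and, with probability $1-O(N^{-9})$, the matrix $R+B+X$ vanishes wherever $\tilde R$ does.*

The remaining lemmas concern the matrices used in the lower bounds. Fix $x>0$, and $\eta\in(0,1/4)$ with $\bar\lambda+3\eta\le1$ and $1+2\eta\le\Lambda$. Set
$$w=(1-2\eta)x\tau,\qquad\bar m=(1-\eta)m,\qquad a=\lambda+\eta\bar\gamma,\qquad\theta=1+w\bar m-a,$$
and consider those $N$ for which $\theta>1$. We identify graphs with their adjacency matrices, and put $v=N^{-1/2}(1,\dots,1)'$.

There is an absolute constant $K_0\ge1$ such that, for large $N$ and every even $d$ with $4\le d\le N/2$, some $d$-regular graph $A$ on $N$ vertices satisfies $\|A-dvv'\|\le K_0\sqrt d$. See Cook, Goldstein and Johnson (2018) for $d\le N^{2/3}$, and Tikhomirov and Youssef (2019) for larger $d$. Fix such a graph, taking $d$ to be the smallest even integer not below $(K_0\theta/\eta)^2$. Then
$$d\ge\eta^{-2},\qquad\theta^2/d\ge\eta^2/(2K_0^2),\qquad d=O(1+\gamma^2)=o(m).\tag{A.4}$$

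Let the random graph $\Gamma$ contain each pair outside $A$ independently with probability $r=\bar m/(N-1-d)$. Obtain $G=G(\Gamma)$ by deleting all edges at vertices whose degree in $\Gamma$ exceeds $m-d$. Define
$$S=I_N-\frac\theta dA,\qquad R_\Gamma=S+wG,\qquad\mathcal G_k=\{\Gamma:\|G-\bar mvv'\|\le kK_2\sqrt m\},\quad k=1,2.$$

**Lemma 5** *For a suitable constant $K_2\geq1$, $\Pr(\Gamma\in\mathcal G_1)\to1$. For every $\Gamma\in\mathcal G_2$, the matrix $R_\Gamma$ belongs to $\mathcal R$, is non-singular, and has $s^2(R_\Gamma)\ge\eta^2/(2K_0^2)$. Every $2\times2$ principal submatrix of $R_\Gamma^{-1}$ has norm at most $(1-2\eta)^{-1}$.*

Write $E_\Gamma$ for expectation when $x_t\sim N(0,R_\Gamma)$. Write $\bar E$ for expectation when, in addition, $\Gamma$ is drawn conditionally on $\mathcal G_1$.

**Lemma 6** *Fix $\delta_0>x^2$. Suppose that, for each $\Gamma\in\mathcal G_2$ and each pair $e\notin A\cup G(\Gamma)$, there is a possibly randomised statistic $\psi_{\Gamma,e}\in[0,1]$, and that $\sum_eE_\Gamma\psi_{\Gamma,e}\le N^{2-\delta_0+o(1)}$ uniformly in $\Gamma$. Then*
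$$\bar E\sum_{e\in G}\psi_{\Gamma-e,e}\le mN^{1-(\sqrt{\delta_0}-x)^2+o(1)}.$$
*The right-hand side is $o(Nm)$. It is $o(N)$ if $x<\sqrt{\delta_0}-\sqrt\alpha$.*

### A.2 Proofs of lemmas

**Proof of Lemma 1.** On $|z|<\sqrt T$, the density of $\sqrt T\hat\rho_{ij}$ is $k_T(1-z^2/T)^{(T-3)/2}$. Log-convexity of the gamma function gives
$$k_T=\frac{\Gamma(T/2)}{\sqrt{\pi T}\,\Gamma((T-1)/2)}\le(2\pi)^{-1/2}.$$
For $z^2\ge12$ and $T\ge6$,
$$\frac{T-3}2\ln\Big(1-\frac{z^2}T\Big)\le-\frac{z^2}2\Big(1-\frac3T\Big)\Big(1+\frac{z^2}{2T}\Big)\le-\frac{z^2}2.$$
Hence the density lies below the standard normal density on $|z|\ge4$. ∎

**Proof of Lemma 2.** Let $\zeta_{ij}=u_i'(y_j-\rho_{ij}y_i)$. The vectors $y_j-\rho_{ij}y_i$ are jointly independent of $y_i$. For each $i$, the vector $(\zeta_{ij})_j$ is therefore centred Gaussian with covariance matrix $(\rho_{jk}-\rho_{ij}\rho_{ik})_{jk}\preceq\Lambda I_N$. Also
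$$z_{ij}=\sqrt T\rho_{ij}\Big(\frac{\|y_i\|}{\|y_j\|}-1\Big)+\frac{\sqrt T}{\|y_j\|}\zeta_{ij}.$$
By Gaussian concentration, with probability $1-O(N^{-9})$ all of the quantities $|\|y_j\|-\sqrt T|$ and $|\zeta_{ij}|$ are at most $K\sqrt L$. On this event (A.1) holds, and
$$|z_{ij}-\zeta_{ij}|\le K(|\rho_{ij}|+\tau)\sqrt L.\tag{A.5}$$
If $|\rho_{ij}|\le K_1\tau$, this bound is $o(\sqrt L)$ and $\operatorname{Var}(\zeta_{ij})\to1$. The probability in (A.3) is then at least $N^{-t^2-o(1)}-O(N^{-9})$, which proves (A.3).

For (A.2) we may assume that $\epsilon<t^2$. Let $t_0=(t^2-\epsilon/2)^{1/2}$. By (A.5), there is a constant $\rho_0\in(0,1/2)$ such that $|\rho_{ij}|\le\rho_0$ and $|z_{ij}|>t\sqrt{2L}$ together imply $|\zeta_{ij}|>t_0\sqrt{2L}$. At most $\Lambda/\rho_0^2$ indices $j$ have $|\rho_{ij}|>\rho_0$. Let $C_i$ be the number of remaining $j\in J_i$ with $|\zeta_{ij}|>t_0\sqrt{2L}$.

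We use Theorem 1(i) of Chen, Dafnis and Paouris (2015). If a centred Gaussian vector $\zeta$ has covariance matrix $\Sigma\preceq q\operatorname{diag}(\Sigma)$, then for non-negative measurable $f_j$,
$$E\prod_jf_j(\zeta_j)\le\prod_j\big[Ef_j(\zeta_j)^q\big]^{1/q}.$$
The remaining coordinates have variances above $1/2$, so we can take $q=2\Lambda$. Let $f_j$ equal $N^{\epsilon/(4\Lambda)}$ when $|\zeta_{ij}|>t_0\sqrt{2L}$, an event of probability at most $N^{-t_0^2}$, and one otherwise. Then $Ef_j^q\le1+N^{-t^2+\epsilon}$, and so
$$E\,N^{\epsilon C_i/(4\Lambda)}\le e^{n_i},\qquad n_i=|J_i|N^{-t^2+\epsilon}.$$
Once $\epsilon L\ge4\Lambda$, Markov's inequality gives $\Pr(C_i>n_i+40\Lambda/\epsilon)\le N^{-10}$. A union bound over $i$ proves (A.2). ∎

**Proof of Lemma 3.** The $(i,j)$ entries of $\tilde R-R$ and $R^\circ-R$ are both bounded in absolute value by $(c_p(N)+|z_{ij}|)/\sqrt T$, which is at most $K\tau$ under (A.1). These matrices have at most $Nm+2V$ and $Nm$ non-zero entries respectively, and $EV\le N/2$ by Lemma 1. When (A.1) fails we use $\|\tilde R-R\|_F^2\le4N^2$. This proves both Frobenius bounds.

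Next apply (A.2) with $J_i=\{j\ne i:\rho_{ij}\ne0\}$, $t=\eta/2$ and $\epsilon=t^2/2$. In every row, all but $o(m)$ of these indices satisfy $|z_{ij}|/\sqrt T\le\eta\tau/2$. For either matrix, the absolute errors over $J_i$ therefore sum to at most $(\sqrt\delta+\eta/2+o(1))\gamma$. The spectral norm of a symmetric matrix is at most its largest absolute row sum, so the bound for $R^\circ$ follows.

If $\alpha+\delta>1$, choose $t<\sqrt\delta$ and $\epsilon>0$ with $1-t^2+\epsilon<\alpha$, and apply (A.2) with $J_i=\{j:\rho_{ij}=0\}$. Every row then has $o(m)$ false selections, which add $o(\gamma)$ to its absolute sum. ∎

**Proof of Lemma 4.** Put
$$x_1=\sqrt\delta-\sqrt\alpha+\eta,\qquad t=\sqrt\alpha-\eta/2,\qquad\epsilon=(\alpha-t^2)/5.$$
Choose $K_1>x_1$ so large that, under (A.1), MT selects every pair with $|\rho_{ij}|>K_1\tau$. Let $B_{ij}=-\rho_{ij}I(|\rho_{ij}|\le x_1\tau)$. Each row of $B$ has at most $m$ non-zero entries, each of magnitude at most $x_1\tau$, which gives both bounds on $B$.

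Let $J_i=\{j:x_1\tau<|\rho_{ij}|\le K_1\tau\}$. Take a continuously differentiable $g:\mathbb R\to[0,1]$ with $g=0$ on $(-\infty,0]$, $g=1$ on $[1,\infty)$ and $|g'|\le2$. For $j\in J_i$ define
$$\omega_{ij}=\operatorname{sgn}(\rho_{ij})z_{ij}-t\sqrt{2L},\qquad\pi_{ij}=Eg(\omega_{ij}),\qquad X_{ij}=\rho_{ij}\Big(\frac{g(\omega_{ij})}{\pi_{ij}}-1\Big),$$
and let $X_{ij}=0$ otherwise. Then $EX=0$, and $\pi_{ij}\ge N^{-t^2-\epsilon}$ by (A.3). If $g(\omega_{ij})\ne0$, then
$$\sqrt T|\hat\rho_{ij}|>(x_1+t)\sqrt{2L}=(\sqrt\delta+\eta/2)\sqrt{2L}>c_p(N).$$
Hence, under (A.1), $R+B+X$ vanishes wherever $\tilde R$ does.

It remains to bound $\|X\|$. Regard $X$ as a function of $Y=(y_1,\dots,y_N)$, and let $Y^*$ be an independent copy of $Y$. The Gaussian inequality of Pisier (1986) gives
$$E\|X-EX\|^2\le(\pi/2)^2\,E\|\mathrm dX(Y)[Y^*]\|^2,$$
where $\mathrm dX(Y)[Y^*]$ is the derivative in the direction $Y^*$. This follows from Jensen's inequality on integrating along $Y\sin\phi+Y^*\cos\phi$, $0\le\phi\le\pi/2$. Almost surely no $y_i$ vanishes on this path, so $X$ is continuously differentiable along it.

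The derivative equals $Z+Z'$, where
$$Z_{ij}=b_{ij}'y_i^*,\qquad b_{ij}=h_{ij}\frac{\sqrt T}{\|y_i\|}(I_T-u_iu_i')u_j,\qquad h_{ij}=\frac{|\rho_{ij}|\,g'(\omega_{ij})}{\pi_{ij}},$$
with $h_{ij}=0$ for $j\notin J_i$. Given $Y$, the matrix $Z$ is centred Gaussian. Let $E^*$ denote conditional expectation and put $\sigma^2=\max(\|E^*ZZ'\|,\|E^*Z'Z\|)$. By Tropp (2015, Theorem 4.1.1), $\Pr(\|Z\|\ge u\mid Y)\le2Ne^{-u^2/(2\sigma^2)}$. Integrating,
$$E\|X\|^2\le KL\,E\sigma^2.\tag{A.6}$$

Write $\nu=\max_iT/\|y_i\|^2$ and $H=\max_i\sum_jh_{ij}^2$. Let $\hat\Lambda$ be the largest of the norms of the matrices $(\hat\rho_{jk})_{j,k\in J_i}$, $i=1,\dots,N$.

The matrix $E^*ZZ'$ is the entrywise product of $R$ and the Gram matrix $(\sum_jb_{ij}'b_{kj})_{ik}$. Since $R\preceq\Lambda I_N$, the Schur product theorem gives $\|E^*ZZ'\|\le\Lambda\nu H$. For a unit vector $c$, using $h_{ij}=h_{ji}$,
$$c'(E^*Z'Z)c=\sum_i\Big\|\sum_jc_jb_{ij}\Big\|^2\le\nu\sum_i\Big\|\sum_{j\in J_i}c_jh_{ij}u_j\Big\|^2\le\nu\hat\Lambda\sum_{i,j}c_j^2h_{ij}^2\le\nu\hat\Lambda H.$$
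Thus $\sigma^2\le\nu H\max(\Lambda,\hat\Lambda)$.

On the event of Lemma 2, $\nu\le2$ and $\hat\Lambda\le\Lambda+Km\tau\le K$. Since $h_{ij}\ne0$ requires $|z_{ij}|>t\sqrt{2L}$, (A.2) gives
$$H\le K\tau^2N^{2t^2+2\epsilon}\big(K+mN^{-t^2+\epsilon}\big)\le K\gamma^2\frac{N^{t^2+3\epsilon}}m=\gamma^2N^{-2\epsilon+o(1)}.$$
Off this event we use $|h_{ij}|\le K\gamma$ and $\hat\Lambda\le m$, so that $\sigma^2\le K\gamma^2N^2\nu$. Since $E\nu^2\le NT^2/[(T-2)(T-4)]\le KN$, the Cauchy–Schwarz inequality bounds the contribution of this event to $E\sigma^2$ by $K\gamma^2N^{-2}$. Substitution in (A.6) completes the proof. ∎

**Proof of Lemma 5.** We use the following case of Le, Levina and Vershynin (2017, Theorem 2.1). Suppose that edges are independent, with largest probability $r$. With probability at least $1-N^{-1}$, deleting the edges at any set of at most $10/r$ vertices leaves an adjacency matrix within spectral distance $K(\sqrt{Nr}+\sqrt{d'})$ of the expected original one, where $d'$ is the largest remaining degree.

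Each degree in $\Gamma$ is binomial with mean $(1-\eta)m$, and $d=o(m)$. By the Chernoff bound it exceeds $m-d$ with probability at most $e^{-cm}$, for some constant $c>0$. Since $Nr\le m$, Markov's inequality shows that at most $10/r$ vertices do so, with probability tending to one. Hence $\|G-E\Gamma\|\le K\sqrt m$ with probability tending to one. Also
$$E\Gamma-\bar mvv'=-r\big[(I_N-vv')+(A-dvv')\big]$$
has norm at most $1+K_0\sqrt d\le\sqrt m$. This proves the first claim.

By construction, $R_\Gamma$ has unit diagonal and at most $m$ non-zero off-diagonal entries in each row. Since $A$ and $G$ are disjoint, $s^2(R_\Gamma)\ge\theta^2/d$, and (A.4) applies. Next,
$$R_\Gamma=a\,vv'+(I_N-vv')-\theta(A/d-vv')+w(G-\bar mvv').$$
The third term annihilates $v$ and has norm at most $\eta$. On $\mathcal G_2$ the fourth term has norm $O(\sqrt m\,\tau)=o(\bar\gamma)$. Therefore
$$(\lambda+\eta\bar\gamma/2)\,vv'+(1-3\eta/2)(I_N-vv')\preceq R_\Gamma\preceq(1+2\eta)I_N.$$
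So $R_\Gamma$ is non-singular and belongs to $\mathcal R$. Inverting the lower bound shows that every $2\times2$ principal submatrix of $R_\Gamma^{-1}$ has norm at most $(1-3\eta/2)^{-1}+4/(\eta\bar\gamma N)$. The last claim follows because $N\bar\gamma\to\infty$. ∎

**Proof of Lemma 6.** We change measure one edge at a time, in the spirit of the constrained risk inequality of Brown and Low (1996). Let $\Gamma\in\mathcal G_1$ and $e\in G(\Gamma)$. Neither endpoint of $e$ has degree above $m-d$. Hence $G(\Gamma-e)=G(\Gamma)-e$, and $\Gamma-e\in\mathcal G_2$.

By Lemma 5, the two non-zero eigenvalues $\beta_1,\beta_2$ of $R_{\Gamma-e}^{-1}(R_\Gamma-R_{\Gamma-e})$ satisfy $|\beta_k|\le w/(1-2\eta)=x\tau$. Let $\mathcal L$ be the likelihood ratio of the sample under $R_\Gamma$ to that under $R_{\Gamma-e}$, and put $q=\sqrt{\delta_0}/x>1$. Gaussian integration and $\tau\to0$ give
$$\ln E_{\Gamma-e}\mathcal L^q=\frac T2\sum_{k=1}^2\Big[(1-q)\ln(1+\beta_k)-\ln\big(1-(q-1)\beta_k\big)\Big]\le(1+o(1))\,q(q-1)x^2L.$$
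By Hölder's inequality, and since $0\le\psi_{\Gamma-e,e}\le1$,
$$E_\Gamma\psi_{\Gamma-e,e}\le N^{(q-1)x^2+o(1)}\big(E_{\Gamma-e}\psi_{\Gamma-e,e}\big)^{1-1/q}.\tag{A.7}$$

Let $P(\Gamma)$ be the unconditional probability of $\Gamma$. Then $P(\Gamma)/P(\Gamma-e)=r/(1-r)\le2m/N$, and the map $(\Gamma,e)\mapsto(\Gamma-e,e)$ is injective. With sums over $\Gamma\in\mathcal G_1$ and $e\in G(\Gamma)$, it follows that
$$\sum P(\Gamma)\le Nm,\qquad\sum P(\Gamma)\,E_{\Gamma-e}\psi_{\Gamma-e,e}\le mN^{1-\delta_0+o(1)}.$$
Summing (A.7) and applying Hölder's inequality again, we obtain
$$\sum P(\Gamma)\,E_\Gamma\psi_{\Gamma-e,e}\le Nm\,N^{(q-1)x^2-\delta_0(1-1/q)+o(1)}.$$
The exponent equals $-(\sqrt{\delta_0}-x)^2+o(1)$. Division by $\Pr(\Gamma\in\mathcal G_1)\to1$ gives the result. ∎

## Appendix B Proofs of the main results

Since $1+(x\gamma-\lambda)_+\ge\max(1,x\gamma)$, the derivative of $\xi(x)$ is at most $\min(\gamma,1/x)$. For $x,x'$ in a fixed compact subset of $(0,\infty)$, therefore,
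$$\xi(x)\le K\bar\gamma,\qquad|\xi(x)-\xi(x')|\le K\bar\gamma|x-x'|.\tag{B.1}$$

### B.1 Proof of Theorem 1

*Upper bound.* Let $M$ be symmetric with unit diagonal. Since $\lambda_{\min}(M)\ge\lambda-\|M-R\|$,
$$\|\mathcal S(M)-R\|_F\le\varphi\big(\|M-R\|-\lambda\big)\,\|I_N-R\|_F+\|M-R\|_F.\tag{B.2}$$
If $M$ vanishes wherever $\tilde R$ does, then $\mathcal S(M)$ is feasible in (1), and so
$$\|\tilde R_P-R\|_F\le\|\mathcal S(M)-R\|_F+2\|\tilde R-R\|_F.\tag{B.3}$$
Events of probability $O(N^{-9})$ contribute $O(N^{-8})=o(m\tau^2)$ to $N^{-1}E\|\tilde R_P-R\|_F^2$. By passing to subsequences, we may assume that $\gamma$ is either bounded or tends to infinity.

Suppose first that $\alpha=0$ or $\gamma\to\infty$, and take $M=R^\circ$. By Lemma 3, the left-hand side of (3) is at most
$$\xi(\sqrt\delta+\eta)\,s(R)+K\sqrt m\,\tau.$$
If $\alpha=0$, then (3) follows from (B.1), because $\eta$ is arbitrary. If $\gamma\to\infty$, it follows because $\xi(x)\to1$ for every $x>0$.

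Otherwise take $M=R+B+X$ from Lemma 4. The function $\varphi$ is non-decreasing and 1-Lipschitz, $s^2(R)\le\Lambda$, and $\|X\|_F^2\le N\|X\|^2$. By (B.2), (B.3) and Minkowski's inequality, the left-hand side of (3) is at most
$$\xi(\sqrt\delta-\sqrt\alpha+\eta)\,s(R)+K\big(\sqrt m\,\tau+\gamma N^{-\epsilon/2}\big).$$
The last term is $o(s_N\bar\gamma)$ by (2), so (B.1) again gives (3). Dividing (3) by $s(R)\ge s_N$ and squaring gives the bound on $\mathcal M(\tilde R_P)$.

*Lower bound.* Use the matrices $R_\Gamma$, with $\eta$ small enough that
$$x_\eta=(1-\eta)(1-2\eta)x-\eta>0.$$
Note that $\theta-1\ge x_\eta\gamma-\lambda$. If $\theta\le1$, then $\xi(x_\eta)=0$, and the lower bounds in terms of $\xi(x_\eta)$ below are trivial. Otherwise
$$(\theta-1)/\theta\ge\xi(x_\eta).$$
By Lemma 5 and $s_N\to0$, we have $\mathcal M(\check R)\ge\bar E\,\ell(\check R,R_\Gamma)$.

Let $\check R$ be any estimator that is a correlation matrix. Let $n=Nd/2$ be the number of edges of $A$, and let $U$ be the number of selected pairs outside $A$. Then $U=V+W$, where $W$ is the number of selected edges of $G$.

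Since $v'\check Rv\ge0$ and $v'Sv=1-\theta$, the entries of $\check R-S$ sum to at least $N(\theta-1)$. At most $2(n+U)$ of them are non-zero. Also $\|S-I_N\|_F^2=N^2\theta^2/(2n)$. The Cauchy–Schwarz inequality therefore gives
$$\frac{\|\check R-S\|_F^2}{\|S-I_N\|_F^2}\ge\Big(\frac{\theta-1}\theta\Big)^2\frac n{n+U}.$$
By (A.4), $\|R_\Gamma-S\|_F/\|S-I_N\|_F=O(\sqrt m\,\tau)=o(\bar\gamma)$. The triangle inequality and (B.1) now yield
$$\bar E\,\ell(\check R,R_\Gamma)\ge\xi^2(x_\eta)\Big(1-\bar E\frac U{n+U}\Big)-o(\bar\gamma^2).\tag{B.4}$$

Suppose that $\check R$ has size $p/f(N)$, and take $x<\sqrt\delta-\sqrt\alpha$. Then $\bar EV\le N/2$. Lemma 6, with $\psi_{\Gamma,e}=I(e\text{ is selected})$ and $\delta_0=\delta$, gives $\bar EW=o(N)$. Hence
$$\bar E\frac U{n+U}\le\frac1d+o(1)\le\eta^2+o(1).$$
These bounds are uniform over the estimators. Substitute in (B.4), let $N\to\infty$, and then let $\eta\downarrow0$ and $x\uparrow\sqrt\delta-\sqrt\alpha$, using (B.1). ∎

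### B.2 Proof of Theorem 2

If $\alpha+\delta>1$, apply (B.2) with $M=\tilde R$ and use Lemma 3. This gives (3) for $\tilde R_S$, with $\sqrt\delta$ in place of $\sqrt\delta-\sqrt\alpha$, and hence the upper bound.

For the lower bound, use the same construction with any $x<\sqrt\delta$. Lemma 6 and $\bar EV\le N/2$ give $\bar EU=o(Nm)$. Under (A.1), a shrinking estimator has $|\check\rho_{ij}|\le K\tau$ for every pair outside $A$. By Markov's inequality, these entries sum in absolute value to $o(N\gamma)$ with probability tending to one.

On this event, $v'\check Rv\ge0$ forces the $Nd$ entries of $\check R-R_\Gamma$ on $A$ to sum to at least $N(\theta-1-o(\gamma))$. By the Cauchy–Schwarz inequality,
$$\frac{\|\check R-R_\Gamma\|_F}{\|S-I_N\|_F}\ge\frac{\theta-1-o(\gamma)}\theta\ge\xi(x_\eta)-o(\bar\gamma),$$
where the last step uses $\theta\ge\max(1,w\bar m)$. Since $\|R_\Gamma-I_N\|_F=(1+o(1))\|S-I_N\|_F$, we obtain
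$$\bar E\,\ell(\check R,R_\Gamma)\ge\xi^2(x_\eta)-o(\bar\gamma^2).$$
Let $\eta\downarrow0$ and $x\uparrow\sqrt\delta$. ∎

### B.3 Proof of Theorem 3

*Lower bounds.* By (B.1) and (B.4), it suffices to show that $\bar E[U/(n+U)]\le p+o(1)$ for $x<\sqrt2-\sqrt\alpha$ under FWER control, and for $x<1-\sqrt\alpha$ under FDR control.

Under FWER control, let $\psi_{\Gamma,e}$ indicate that $e$ is selected and is the only selected pair outside $A\cup G(\Gamma)$. These indicators sum to at most one, so Lemma 6 applies with $\delta_0=2$. Moreover $\sum_{e\in G}\psi_{\Gamma-e,e}=W\,I(V=0)$. Hence $\bar E[W\,I(V=0)]=o(N)$, and
$$\bar E\frac U{n+U}\le\bar E\,I(V\ge1)+\frac{\bar E[W\,I(V=0)]}n\le p+o(1).$$

Under FDR control, let $\psi_{\Gamma,e}=N\,I(e\text{ is selected})/(N+U)$. This does not depend on $\Gamma$, because $A$ is fixed. These statistics sum to at most $N$, so Lemma 6 applies with $\delta_0=1$ and gives $\bar E[W/(N+U)]=o(1)$. At most $n+U$ pairs are selected, and $n\ge N$. Therefore
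$$\bar E\frac U{n+U}\le\bar E\frac V{n+U}+\bar E\frac W{N+U}\le p+o(1).$$

*Upper bounds.* We first give non-randomised estimators whose error rate is at most $1/L$.

For FWER, use P-MT with $f(N)=N^2L$, for which $\delta=2$. By Lemma 1, $\Pr(V\ge1)\le1/L$.

For FDR, use P-MT with $f(N)=NL^2/s_N^2$, for which $\delta=1$, but report $I_N$ if P-MT selects fewer than $n_0=Ns_N^2/L$ pairs. The FDR is then at most $N^2/(f(N)n_0)=1/L$. When the replacement occurs,
$$\|I_N-R\|_F\le\|\tilde R_P-R\|_F+\sqrt{2n_0}.\tag{B.5}$$
If $s(R)\ge s_N$, then $\sqrt{2n_0}\le\sqrt{2/L}\,\|I_N-R\|_F$. The replacement therefore multiplies the loss by at most $(1-\sqrt{2/L})^{-2}=1+o(1)$.

By Theorem 1, the two estimators have maximum risks at most $\xi^2(\sqrt2-\sqrt\alpha)+o(\bar\gamma^2)$ and $\xi^2(1-\sqrt\alpha)+o(\bar\gamma^2)$.

Finally, with probability $p-1/L$ and independently of the data, report instead the unrestricted nearest correlation matrix to $\tilde R$. The error rate remains at most $p$. By Remark 1, this branch has risk $o(\bar\gamma^2)$, which gives the factor $1-p$. ∎

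### B.4 Proof of Corollary 1

Choose any $s_N$ satisfying (2), and note that $x_*\gamma=\lambda\sqrt{T^*/T}$.

If $\liminf T/T^*\ge1$, then $\xi(x_*)\to0$. Since $s^2(R)\le\Lambda$, uniform consistency follows from (3), from its version for $\tilde R_S$, and, for FDR, from (B.5).

Otherwise there are a constant $c>0$ and a subsequence along which $x_*\gamma\ge(1+c)\lambda$. Fix $x<x_*$ and $\eta$ such that $x_\eta\ge x_*(1+c/2)/(1+c)$. Along this subsequence, $\xi(x_\eta)\ge\varphi(c\lambda/2)>0$. The lower bounds above then keep $\bar E\,\ell(\check R,R_\Gamma)$ away from zero for every estimator that meets the constraint. By Lemma 5, $s^2(R_\Gamma)\ge\eta^2/(2K_0^2)$. Hence $\sup_{R\in\mathcal R}N^{-1}E\|\check R-R\|_F^2$ is also bounded away from zero along the subsequence. ∎
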